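# CV-QAOA at Depths One and Two: Nearly Tight Dequantization and a Grid-Search Query Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the depth at which the Continuous-Variable Quantum Approximate Optimization Algorithm (CV-QAOA) can locate a minimizer that no efficient classical algorithm can locate. Suppose that one step, with known parameters and an arbitrary cost on $\mathbb R^d$, lands within distance $r$ of one of $M$ points of the unit ball with probability $\tau$. We give a classical algorithm that lists a point within $40r$ of one of them in time $\mathrm{poly}(d,M/\tau,\log(1/r))$. With unrestricted time and a resolution that includes the diffraction length, $\tilde O(dM/\tau)$ value queries suffice. We prove a matching $\Omega(dM/\tau)$ lower bound for $\tau\le1/128$ and $M/\tau$ up to an exponential in $d$.

No such bound holds for two steps. Every smooth cost with bounded gradient and Hessian near the origin has a $C^1$-small perturbation on which 2-step CV-QAOA finds any prescribed point of the unit ball. The parameters are instance-independent and polynomially bounded, and exponentially many classical queries extract almost nothing from the perturbation. This yields costs with a unique global minimizer, and with derivatives through any fixed order $k$ bounded by one, that two phase queries minimize to a small error $\varepsilon$. Every classical algorithm needs $(c_k\varepsilon^{-1/k})^d$ queries on these costs, even with exact derivatives. Up to the constant $c_k$, this is the cost of grid search. Finally, we give efficiently computable costs with a unique global minimizer on which two steps factor products of two large safe primes.

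## 1 Introduction

A central aim of quantum continuous optimization is to find landscapes on which simple wave dynamics beats every classical method. Hidden rotations of separable functions were an early candidate [3], but structure-aware classical algorithms solve them efficiently [4]. Bharadwaj, Luo and Zhou [1] showed that one step of CV-QAOA already solves the rotated double well, for which classical algorithms need $\Omega(d/\log d)$ finite-precision queries. They also dequantized the one-step circuit for analytic costs and a point-like initial state.

That dequantization leaves two ways forward: a wider initial state, or more layers. Ref. [1] asks for an analysis beyond one step and for an exponential classical lower bound. We show that the two ways forward are very different. For locating a single minimizer, no initial width and no cost function gives one step more than a nearly linear query advantage. A second step gives an advantage as large as the cost of exhaustive search.

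### 1.1 The algorithm and the query model

Let $B=\hat p^2/2$ and $\varphi_\sigma(x)=(2\pi\sigma^2)^{-d/4}e^{-|x|^2/4\sigma^2}$. The $p$-step CV-QAOA [1, 2] measures position in the state
$$e^{-i\beta_pB}e^{-i\gamma_pC}\cdots e^{-i\beta_1B}e^{-i\gamma_1C}\varphi_\sigma .$$

**Definition 1.1 (Query model).** A *phase query* is one application of $e^{-i\gamma C}$. A *value query* returns $C(x)$. A *jet query* returns the exact values of $C$ and all its derivatives at $x$.

Our classical algorithms use value queries, and time counts arithmetic operations and elementary random draws. Our lower bounds hold against randomized adaptive algorithms with jet queries.

We write $\mathbb B(x,r)$ for a Euclidean ball and $\mathbb B(r)=\mathbb B(0,r)$. Targets lie in $\mathbb B(1)$, which is a choice of units. Put
$$\|C\|_k=\max_{0\le j\le k}\ \sup_{x,\ |e|=1}|\partial_e^jC(x)| .$$
Let $\mathcal S_k$ be the class of smooth functions supported in $\mathbb B(1)$ with $\|C\|_k\le1$. The order $k\ge1$ is fixed, and constants and polynomial degrees may depend on it. Circuit parameters are *polynomially bounded* if their magnitudes and inverse magnitudes are. For such parameters, logarithmically many bits of oracle precision suffice, as in [1].

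### 1.2 Summary of results

Our first result says that the advantage of one step is governed by the number of places where it may land.

**Theorem 1.2 (Informal: one step).** *If 1-step CV-QAOA with known parameters lands near one of $M$ points with constant probability, then $\tilde O(dM)$ classical queries produce a short list that approximately locates one of them. For a small constant success probability and $M$ up to an exponential in $d$, $\Omega(dM)$ queries can be necessary.*

Theorems 2.2 and 2.4 give the radii and a polynomial-time version. The second result says that two steps can be steered to any target by a perturbation that classical algorithms cannot exploit.

**Theorem 1.3 (Informal: two steps).** *Any smooth cost with bounded gradient and Hessian near the origin is $C^1$-close to one on which 2-step CV-QAOA finds a prescribed point of $\mathbb B(1)$. The perturbation is almost useless to a classical algorithm with a prescribed exponential query budget. In particular, two steps minimize a subfamily of $\mathcal S_k$, with unique global minimizers, that classically requires essentially a grid search.*

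The formal statements are Theorem 3.1 and Corollary 3.2. Theorem 4.1 replaces the oracle by an efficiently computable cost, with hardness based on factoring.

| Family | Quantum resources | Classical queries |
|---|---|---|
| Rotated double well [1] | 1 step | $\tilde\Theta(d)$ |
| Leng–Wu–Wu–Zheng [5] | $\mathrm{poly}(d)$ queries | at least $\exp(d^{\Omega(1)})$ |
| $M$ minimizers, worst case (Section 2) | 1 step | $\tilde\Theta(dM)$ |
| Unique minimizer in $\mathcal S_k$ (Section 3) | 2 steps | $(\Theta(\varepsilon^{-1/k}))^d$ |

*Table 1. Query separations for continuous optimization.*

### 1.3 Related work

Leng, Wu, Wu and Zheng [5], building on [6], proved an $\exp(d^{\Omega(1)})$ separation for Quantum Hamiltonian Descent with an auxiliary potential. On bit strings, Montanaro and Zhou [7] obtained a nearly linear query advantage for one-layer QAOA.

The closest separation is that of Herman et al. [8]. They prove a constant-versus-exponential separation for discrete QAOA at every fixed depth, including depth one. Their objectives have exponentially many optima. Our one-step theorem shows that, in continuous space, a large number of targets is necessary for a large advantage at depth one. Our two-step construction borrows their idea of placing later information on a set that only Fourier sampling can reach. What we place there is part of a lens, which recombines all the samples at one minimizer.

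Classical recovery of heavy Fourier coefficients originates with Goldreich and Levin [9] and Kushilevitz and Mansour [10]. Schwarz and Van den Nest [11] used it to simulate circuits with sparse output. Here a successful ball may contain exponentially many resolvable frequencies, none of them heavy. We handle this by combining the phase guessing of Rackoff's proof of the Goldreich–Levin theorem with a mean-shift iteration [12].

Our gratings use the Fourier sampling of Simon and Shor [13, 14], Kitaev's bitwise phase decoding [15], and a random prime period as in Cleve's lower bound [16]. The lens identity is standard optics [20], and hidden wells are the classical hard instances of [19]. Encodings of factoring into optimization problems, solved by dedicated quantum algorithms, appear in [17, 18].

### 1.4 Outline of the paper

Section 2 treats one step, Section 3 treats two steps, and Section 4 gives the explicit family. Section 5 discusses limitations. The appendices contain the remaining proofs.

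## 2 One-step CV-QAOA on arbitrary cost functions

### 2.1 Dequantization at every initial width

If $\beta=0$, the output is the initial Gaussian. We therefore assume $\beta\ne0$ and set
$$f(x)=e^{-i\gamma C(x)+i|x|^2/2\beta},\qquad \psi=f\varphi_\sigma .$$
One value query evaluates $f$. Let $\mu$ be the momentum distribution of $\psi$.

**Lemma 2.1 (One-layer output).** *The output of 1-step CV-QAOA is distributed as $\beta\xi$ with $\xi\sim\mu$. Moreover,*
$$\int e^{i\xi\cdot t}\,d\mu(\xi)=e^{-|t|^2/8\sigma^2}\,\mathbb E_{x\sim N(0,\sigma^2I)}\big[\overline{f(x-t/2)}\,f(x+t/2)\big].\tag{2.1}$$

*Proof.* The kernel of $e^{-i\beta B}$ is $(2\pi i\beta)^{-d/2}e^{i|x-y|^2/2\beta}$. Expanding the square gives the output density $|\beta|^{-d}|\hat\psi(y/\beta)|^2$. The left side of (2.1) equals $\int\overline{\psi(x-t/2)}\,\psi(x+t/2)\,dx$, and multiplying the two Gaussians gives the right side. ∎

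**Theorem 2.2 (Dequantizing one step).** *Let $C$ be measurable, let $(\beta,\gamma,\sigma)$ be given, and let $0<r\le1$. Suppose the output lies within $r$ of an unknown set $X\subset\mathbb B(1)$ of at most $M$ points with probability at least $\tau$. Put $L=\log(2M/\tau)$. With probability at least $0.9$, a classical algorithm can do either of the following.*

*(a) List $(2M/\tau)^{O(1)}$ points, one of them within $40r$ of $X$. This takes $d\log^2(2/r)\,(2M/\tau)^{O(1)}$ value queries and time $d^2\log^2(2/r)\,(2M/\tau)^{O(1)}$.*

*(b) List $O(L^2M/\tau)$ points, one of them within $O\big(\sqrt L\,(r+|\beta|/\sigma)\big)$ of $X$. With unrestricted time, the number of value queries is*
$$O\Big(\frac{dM}{\tau}\,L^2\log\frac{2M}{\tau r}\Big).$$

*Both algorithms tolerate an error $(\tau/2M)^{O(1)}/|\gamma|$ in each value.*

If $X$ consists of global minimizers of a 1-Lipschitz cost, evaluating $C$ on the list in (a) gives a $40r$-optimal point. For one minimizer and constant $\tau$, the total is $O(d\log^2(2/r))$ queries. The advantage found in [1] is therefore nearly the largest that one step can have in this situation.

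**Proof sketch.** Equation (2.1) estimates any Fourier coefficient of $\mu$ from pairs of queries. For (a), a random trigonometric weight isolates a heavy ball, and Gaussian averages at decreasing scales locate it. For (b), a heavy ball forces $f$ to correlate with a plane wave in a random Gaussian window. One sample tests all plane waves at once. Appendix A gives the proof.

Choosing the parameters separately for each instance does not avoid the theorem.

**Corollary 2.3 (Optimized parameters).** *Suppose $\sup|C|$, $1/r$ and $M/\tau$ are at most $\mathrm{poly}(d)$. Suppose the hypothesis of Theorem 2.2 holds for some unknown parameters that are polynomially bounded in $d$. Then a classical polynomial-time algorithm lists a point within $80r$ of $X$ with probability at least $0.9$.*

*Proof.* On the allowed range, $\psi\in L^2$ is a $\mathrm{poly}(d)$-Lipschitz function of $(1/\beta,\gamma,\sigma)$. Round the parameters to a sufficiently fine inverse-polynomial grid. This changes $\mu$ by at most $\tau/2$ in total variation, and moves $\beta\xi$ by at most $r$ whenever $|\beta\xi|\le2$. Run (a) at every grid point with radius $2r$ and probability $\tau/2$. ∎

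### 2.2 A matching lower bound

The following wells are used throughout the paper. Let $g(t)=e^{-t/(1-t)}$ for $t<1$ and $g(t)=0$ otherwise. For $R\le1/200$, define
$$V_y(x)=-a_kR^k\,g(|x-y|^2/R^2).\tag{2.2}$$
Restricting to lines shows that $a_k>0$ can be chosen independently of $d$ and $R$ so that $\|V_y\|_k\le1/2$. Let $\mathcal P$ be a maximal $3R$-separated subset of the shell $1/4\le|y|\le1/2$. Balls of radius $3R$ around $\mathcal P$ cover the shell, so
$$|\mathcal P|\ge(12R)^{-d}.$$
The wells centered on $\mathcal P$ have disjoint supports and vanish on $\mathbb B(1/10)$.

**Theorem 2.4 (The factor $dM/\tau$ is necessary).** *There is a constant $c>0$ with the following property. Let $0<r\le R\le c$, $0<\tau\le1/128$ and $M/\tau\le(12R)^{-d/10}$. There are parameters, polynomially bounded in $d/r$, and a family in $\mathcal S_k$ whose members have exactly $M$ global minimizers, such that:*

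1. *On every member, 1-step CV-QAOA lands within $r$ of a global minimizer with probability at least $\tau$.*
2. *Any classical algorithm that outputs a point within $R$ of a global minimizer, with probability at least $1/2$ on every member, makes at least $c\,d\,(M/\tau)\log(1/R)$ jet queries.*

The cost consists of $M$ wells and a noisy hologram of their positions near the origin. Each pixel of the hologram carries $O(\tau/M)$ information about any one well. Appendix B gives the proof.

## 3 Two-step CV-QAOA

### 3.1 Steering by a small perturbation

**Theorem 3.1 (Two steps reach any target).** *Let $d,q\ge1$ and $r,\rho,\delta\in(0,1/10]$. There are 2-step parameters, depending only on these numbers and polynomially bounded in $d,\ q^{1/d},\ 1/r,\ 1/\rho,\ 1/\delta$, with the following property.*

*Let $C_0$ be smooth, with gradient and Hessian of norm at most one on $\mathbb B(\rho)$, and let $x_*\in\mathbb B(1)$. There is a random smooth $h$, supported in $\mathbb B(\rho)$ and with $\|h\|_1\le\rho$, such that $C=C_0+h$ satisfies:*

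1. *For every realization of $h$, 2-step CV-QAOA lands within $r$ of $x_*$ with probability at least $1-\delta$.*
2. *The output of any classical algorithm making $q$ jet queries to $C$, averaged over $h$, can be simulated within total variation $\delta$ using $q+1$ jet queries to $C_0$. The simulator is not given $x_*$.*

*For costs $C_0$ that are constant on $\mathbb B(\rho)$, the same holds with $\|h\|_k\le\rho$, for another such choice of parameters.*

Taking $x_*$ to be a minimizer of $C_0$ converts classical lower bounds for smooth optimization into two-query separations on nearby functions. Budgets as large as $q=d^{O(d)}$ still give parameters polynomial in $d$.

**Proof sketch.** The mixer is free propagation of a beam, and a quadratic phase is a lens. A suitable lens images the initial packet onto $x_*$, whatever phase the first layer has applied. A complete lens would reveal $x_*$ through its gradient.

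We therefore let the first layer act as a grating with a hidden period. It sends almost the whole beam into an exponentially sparse set of spots. We keep the lens on these spots and delete it elsewhere. The quantum state barely changes, while a classical algorithm cannot find what remains of the lens. Choosing $\gamma_2=-\gamma_1$ cancels the force exerted by $C_0$. Appendix C gives the proof.

### 3.2 A separation matching grid search

**Corollary 3.2.** *There are constants $c_k,\varepsilon_k>0$ such that the following holds for all $d\ge1$, $0<r\le\varepsilon\le\varepsilon_k$ and $\delta\in(0,1/10]$. There is a family in $\mathcal S_k$ whose members each have a unique global minimizer, such that:*

1. *On every member, 2-step CV-QAOA lands within $r$ of the minimizer with probability at least $1-\delta$. Its parameters are instance-independent and polynomially bounded in $d/(r\delta)$.*
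2. *Any classical algorithm that finds an $\varepsilon$-optimal point with probability at least $1/2$ on every member makes at least $(c_k\varepsilon^{-1/k})^d$ jet queries.*

*Conversely, $(6\varepsilon^{-1/k})^d$ jet queries suffice on all of $\mathcal S_k$.*

*Proof.* Choose $R$ so that the wells have depth $a_kR^k=4\varepsilon$. Draw $y$ uniformly from $\mathcal P$. Apply the last part of Theorem 3.1 with $C_0=V_y$, $x_*=y$, $\rho=\varepsilon$ and $q=\lfloor(12R)^{-d}/4\rfloor$.

Then $C\in\mathcal S_k$, and $C\ge-\varepsilon$ outside $\mathbb B(y,R)$. Hence $y$ is the unique global minimizer, and every $\varepsilon$-optimal point lies in $\mathbb B(y,R)$. The simulator receives only zeros until it queries this ball. The original algorithm therefore outputs a point of the ball with probability at most $(q+2)/|\mathcal P|+\delta<1/2$.

For the converse, query an $(\varepsilon/2)^{1/k}$-net of $\mathbb B(1)$. The Taylor polynomials of degree $k-1$ at these points determine $C$ everywhere within $\varepsilon/2$. ∎

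Since $C$ is 1-Lipschitz, a successful quantum output is $\varepsilon$-optimal. The variational objective also satisfies $\langle C\rangle-\min C\le r+2\delta$. At a small constant $\varepsilon$, the classical cost is $2^{\Omega(d)}$, with domain, smoothness and accuracy all independent of $d$. At $\varepsilon=1/d$ it is $d^{\Omega(d)}$. The separation is unbounded as $\varepsilon\to0$ even for $d=1$.

We may take $r<R/40$. Theorem 2.2(a) then rules out the same performance at depth one, so two is the least depth for this separation.

## 4 An efficiently computable family

The grating can also be built from modular exponentiation. Recall that a prime $p$ is *safe* if $(p-1)/2$ is prime.

**Theorem 4.1 (Factoring in two steps).** *There is a constant $\varepsilon>0$ such that the following holds. Let $N$ be a product of two distinct safe primes, both larger than an absolute constant. There is a cost $C_N\in\mathcal S_k$ in dimension $d=\Theta(\log N)$, with a unique global minimizer, such that:*

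1. *Given only $N$ and a rational $x$, the value $C_N(x)$ is computable in time polynomial in the input length and the number of requested bits.*
2. *2-step CV-QAOA outputs an $\varepsilon$-optimal point with probability at least $0.99$. Its parameters depend only on $d$ and are polynomially bounded.*
3. *Any $\varepsilon$-optimal point yields the factors of $N$ in classical polynomial time.*

A polynomial-time classical optimizer for these costs would therefore factor such moduli, even if it is given the program that evaluates $C_N$. The evaluator needs no secret: wherever the value of $C_N$ depends on the factors, they can be read from the query point. Appendix D gives the proof.

## 5 Discussion and Outlook

For locating minimizers, the limitation of one-step CV-QAOA does not come from a narrow initial state or from analyticity. It comes from the fact that its Fourier coefficients are classically accessible. A second layer can act on samples that no classical algorithm can produce, and a small ball has enough room to collect all of them.

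Our two-step instances are engineered, and their useful structure has inverse-polynomial amplitude. We do not show that landscapes from applications contain such structure. Theorem 3.1 does show that approximate knowledge of values and gradients cannot rule it out.

Two questions remain. One is whether the query count of Theorem 2.2(b) can be achieved in polynomial time. The other is whether a two-step separation occurs in a family that was not designed for the purpose.

## Appendix A. Proof of Theorem 2.2

Put $a=\tau/M$ and $r'=r/|\beta|$. By Lemma 2.1, there is $x_*\in X$ such that $\xi_*=x_*/\beta$ satisfies
$$\mu(\mathbb B(\xi_*,r'))\ge a,\qquad|\xi_*|\le1/|\beta| .$$
We approximate $\xi_*$ and multiply the answers by $\beta$.

### A.1 The polynomial-time algorithm

**Isolating the ball.** Let $m$ be the least integer with $(2/3)^m\le a/400$. Draw independent vectors $g_j\sim N(0,I/4r'^2)$ and uniform angles $\vartheta_j$, and set
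$$w(\xi)=\prod_{j=1}^m\cos^2\frac{g_j\cdot\xi-\vartheta_j}{2}.$$
The offsets $g_j\cdot\xi_*-\vartheta_j$ modulo $2\pi$ are uniform and independent of the $g_j$. Condition on all of them lying in $[-1/2,1/2]$, which has probability $(2\pi)^{-m}$. Then
$$\mathbb E\,w(\xi)=\Big[\tfrac12+\sin(\tfrac12)\,e^{-|\xi-\xi_*|^2/8r'^2}\Big]^m .$$
This is at least $0.9^m$ on $\mathbb B(\xi_*,r')$ and at most $0.6^m$ outside $\mathbb B(\xi_*,4r')$.

Let $W=\int w\,d\mu$, and let $W_{\rm far}$ be the contribution from outside $\mathbb B(\xi_*,4r')$. With $w_0=a\,0.9^m/2$, we have $\mathbb E[W-100W_{\rm far}]\ge3w_0/2$. This variable is at most one, so it is at least $w_0$ with probability at least $w_0/2$.

Thus, with unconditional probability $(a/2)^{O(1)}$, we have $W\ge w_0$, and the probability measure $\mu_w=w\mu/W$ gives $\mathbb B(\xi_*,4r')$ mass at least $0.99$. Assume this event.

**Halving the error.** Suppose $|\hat\xi-\xi_*|\le\Delta$ with $\Delta\ge40r'$. Put $\lambda=1/(4\Delta)$ and
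$$D=\int(\xi-\hat\xi)\,e^{-\lambda^2|\xi-\hat\xi|^2/2}\,d\mu_w(\xi).$$
On $\mathbb B(\xi_*,4r')$, the integrand differs from $\xi_*-\hat\xi$ by at most $0.1\Delta+1.1^3\Delta/32\le0.15\Delta$. Its norm is everywhere at most $2.5\Delta$. Therefore $|\hat\xi+D-\xi_*|\le0.19\Delta$.

**Estimating the update.** Let the $b_j$ independently equal $-1,0,1$ with probabilities $1/4,1/2,1/4$. Then $w(\xi)=\mathbb E_b\,e^{i\sum_jb_j(g_j\cdot\xi-\vartheta_j)}$. Applying (2.1) at $t=s+\sum_jb_jg_j$ gives a two-query unbiased estimator $Z(s)$, with $|Z(s)|\le1$, of
$$\int w(\xi)\,e^{is\cdot(\xi-\hat\xi)}\,d\mu(\xi).$$
For $s\sim N(0,\lambda^2I)$, Gaussian integration by parts gives
$$W=\mathbb E\,\mathrm{Re}\,Z(0),\qquad WD=\mathbb E\big[\lambda^{-2}s\,\mathrm{Im}\,Z(s)\big].$$
The vector estimator has second moment at most $16d\Delta^2$.

Let $J=\lceil\log_2(2/r)\rceil$. By Chebyshev's inequality, $O(dJ/w_0^2)$ samples estimate $W$ within $0.1w_0$ and $WD$ within $0.1w_0\Delta$, except with probability $1/(2J)$. The ratio is then within $0.25\Delta$ of $D$. Adding it to $\hat\xi$ gives error at most $\Delta/2$. An error $\eta$ in each phase biases the two estimators by only $O(\eta)$ and $O(\eta\Delta)$, which is harmless for $\eta\ll w_0$.

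Start from $\hat\xi=0$ and $\Delta=1/|\beta|$. After at most $J$ updates the error is below $40r'$. Repeating the whole procedure $(2/a)^{O(1)}$ times proves (a).

### A.2 The query-efficient algorithm

**A local correlation.** Define $\nu^{-2}=r'^2+1/(2\sigma^2)$ and $\kappa=\nu^2r'^2\le1$, and put
$$A_c(\xi)=\mathbb E_{t\sim N(0,\nu^2I)}\big[f(c+t)e^{-i\xi\cdot t}\big].$$
Convolve $\psi(x)e^{-i\xi_*\cdot x}$ with the density of $N(0,I/r'^2)$, and call the result $\Psi$. Plancherel's theorem gives
$$\|\Psi\|^2=\int e^{-|\xi-\xi_*|^2/r'^2}d\mu(\xi)\ge a/e .$$
Completing the square gives
$$|\Psi(x)|=\kappa^{d/2}(2\pi\sigma^2)^{-d/4}e^{-\kappa|x|^2/4\sigma^2}\,|A_{\kappa x}(\xi_*)| .$$
Hence $\|\Psi\|^2=\kappa^{d/2}\,\mathbb E|A_c(\xi_*)|^2$ for $c\sim N(0,\kappa\sigma^2I)$, and so $\mathbb E|A_c(\xi_*)|^2\ge a/3$.

Since $|A_c|\le1$, one of the $O(L)$ dyadic numbers $\alpha\in[a/12,1/2]$ satisfies
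$$\Pr_c\big[|A_c(\xi_*)|^2\ge\alpha\big]=\Omega\big(a/(\alpha L)\big).$$
For every dyadic $\alpha$ in this range, draw $O(\alpha L/a)$ centers. With probability $0.95$, some pair $(\alpha,c)$ has $|A_c(\xi_*)|\ge\sqrt\alpha$.

**Testing all frequencies.** Fix a pair $(\alpha,c)$. The function $A_c$ is $\nu$-Lipschitz. Take a $\sqrt\alpha/(4\nu)$-net of $\mathbb B(1/|\beta|)$, whose size has logarithm $O(d\log(2/ar))$. By Hoeffding's inequality, one set of $O(\alpha^{-1}d\log(2/ar))$ queries estimates $A_c$ within $\sqrt\alpha/8$ at every net point. This holds for all pairs simultaneously with probability $0.95$. We allow a further error $\sqrt\alpha/8$ for oracle precision.

Among the net points whose estimate has modulus at least $\sqrt\alpha/2$, keep a maximal subset with separation $\nu^{-1}\sqrt{2\log(32/\alpha)}$. For the successful pair, the net point nearest $\xi_*$ passes the threshold. Some kept point is therefore within $O(\sqrt L/\nu)$ of $\xi_*$.

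**Size of the list.** Suppose $n$ points are kept for one pair. Each has $|A_c|^2\ge\alpha/16$. Their plane waves are unit vectors in $L^2(N(0,\nu^2I))$ with pairwise inner products at most $\alpha/32$. Their Gram matrix thus has norm at most $1+n\alpha/32$. Since $|f|=1$, we get $n\alpha/16\le1+n\alpha/32$, so $n\le32/\alpha$.

Summing the queries and list sizes over all pairs proves (b), because $|\beta|/\nu\le r+|\beta|/\sigma$. ∎

## Appendix B. Proof of Theorem 2.4

**Smooth pixels.** We use the following cutoff here and in Appendix C. For $0<\ell\le\sigma$ and $0<\delta\le1/10$, there is a smooth $\zeta:\mathbb R^d\to[0,1]$ with these properties:

- It is supported in $\mathbb B(2\sigma\sqrt d/\delta)$.
- It vanishes near the faces of the cells $\ell(z+[0,1]^d)$, $z\in\mathbb Z^d$.
- It equals one outside a set of $\varphi_\sigma^2$-measure at most $3\delta^2$.
- It satisfies $\|\zeta\|_k\le\mathrm{poly}(d,1/\delta,1/\ell)$.

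To construct it, take a radial cutoff equal to one on $\mathbb B(\sigma\sqrt d/\delta)$. Multiply it by $d$ periodic one-dimensional cutoffs, each differing from one on a fraction $\delta^2/d$ of its period. The radial cutoff affects mass at most $\delta^2$. Each periodic cutoff affects mass at most $2\delta^2/d$, since $\ell\le\sigma$.

**The instances.** Put $K=(12R)^{-d}$. Split $\mathcal P$ into $M$ parts, each of size at least $K/2M$, and draw $y_j$ uniformly from part $j$. Set
$$\sigma=\frac r{100\sqrt d},\qquad\beta=2\sigma^2,\qquad\ell=\frac\beta{100\sqrt d},\qquad\xi_j=\frac{y_j}\beta,\qquad\eta=\sqrt{32\tau}\le\frac12 .$$
Draw independent uniform angles $\alpha_j$. Given these choices, draw independent signs $F(z)$ with
$$\mathbb EF(z)=\eta\sin\Big(M^{-1/2}\sum_{j=1}^M\cos(\ell\xi_j\cdot z+\alpha_j)\Big).\tag{B.1}$$
Take $\zeta$ with $\delta=1/100$, and define
$$\theta(x)=\frac\pi2\,\zeta(x)\big(1-F(\lfloor x/\ell\rfloor)\big),\qquad C=\sum_jV_{y_j}+\theta/\gamma .$$
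A polynomially large $\gamma$ makes $\|\theta/\gamma\|_k\le a_kR^k/4$. Then $C\in\mathcal S_k$, and its global minimizers are exactly the $y_j$.

**Quantum success.** Condition on all the $y_j$. From (B.1),
$$\mathbb E[e^{-i\alpha_j}F(z)]=\kappa\,e^{i\ell\xi_j\cdot z},\qquad\kappa=\eta\,\mathbb E\Big[\cos\alpha\,\sin\frac{\cos\alpha}{\sqrt M}\Big]\,\mathbb E\cos S .$$
Here $\alpha$ is uniform and $S$ is the contribution of the other $M-1$ terms, which is symmetric with $\mathbb ES^2\le1/2$. Using $\sin t/t\ge5/6$ for $|t|\le1$ and $\mathbb E\cos S\ge3/4$, we get $\kappa\ge5\eta/(16\sqrt M)$.

The phase $e^{-i\theta}$ is affine in $F$, and the wells vanish on the support of $\zeta$. Therefore
$$\mathbb E\big[e^{-i\alpha_j}e^{-i\gamma C}\varphi_\sigma\big]=\kappa\,\frac{1-e^{-i\pi\zeta}}2\,e^{i\ell\xi_j\cdot\lfloor x/\ell\rfloor}\,\varphi_\sigma .$$
This is within $0.05\kappa$ of $\kappa e^{i\xi_j\cdot x}\varphi_\sigma$ in $L^2$. Free evolution for time $\beta$ gives $e^{i\xi_j\cdot x}\varphi_\sigma$ the position law $N(y_j,2\sigma^2I)$, which has mass at least $0.999$ in $\mathbb B(y_j,r)$.

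By Jensen's inequality, the expected output mass in this ball is at least $(0.8\kappa)^2\ge2\tau/M$. The expected total success probability is thus at least $2\tau$. The instances with success probability at least $\tau$ consequently have probability at least $\tau$. They form our family.

**Classical failure.** Consider a $q$-query algorithm on the unconditioned distribution, and fix $j$. Let $H_j$ be the event that a query or the output lies in $\mathbb B(y_j,R)$. Deleting $V_{y_j}$ does not change the probability of $H_j$, so we delete it.

Compare this experiment with a reference experiment in which term $j$ is also deleted from (B.1). The reference transcript is independent of $y_j$, so there $H_j$ has probability at most $2M(q+1)/K$.

Now fix all $y_i$ and $\alpha_i$. A jet query reveals at most one new sign. Its means in the two experiments differ by at most $\eta/\sqrt M$ and have modulus at most $1/2$. Its $\chi^2$-divergence is therefore at most $4\eta^2/3M\le43\tau/M$. By successive conditioning, the likelihood ratio of the transcripts has second moment at most $e^{43q\tau/M}$.

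Apply Cauchy–Schwarz, sum over $j$, and condition on membership in the family. The success probability is at most
$$\frac M\tau\sqrt{\frac{2M(q+1)}K}\;e^{22q\tau/M}.$$
If $q\le(M/\tau)(\log K)/440$, this is $O(K^{-1/4}\sqrt{\log K})$, because $M/\tau\le K^{1/10}$. It is below $1/2$ when $c$ is small enough. ∎

## Appendix C. Proof of Theorem 3.1

### C.1 A grating and a partial lens

A *$\delta$-grating* is a function $u:\mathbb Z^d\to[0,2\pi)$ together with a finite set $\Lambda\subset(\mathbb R/\mathbb Z)^d$. We require that $e^{-iu(z)}$ be uniformly within $\delta$ of a linear combination of the characters $e^{2\pi i\lambda\cdot z}$, $\lambda\in\Lambda$. Distances on the torus use the maximum norm.

**Lemma C.1.** *For $\delta,w,r\in(0,1/10]$, there is $K=\mathrm{poly}(d,1/\delta,1/w,1/r)$ with the following property. Let $(u,\Lambda)$ be a $\delta$-grating, $x_*\in\mathbb B(1)$ and $b\in\mathbb R^d$. Let $\sigma,\gamma,\rho>0$ satisfy $K\sigma\le\rho\le1$ and $K\sigma^2\gamma|b|\le\rho$. There are smooth $h_1,h_2$, supported in $\mathbb B(\rho)$, such that:*

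1. *$\|h_1+h_2\|_j\le K/(\gamma\sigma^j)$ for $j\le k$.*
2. *If $C=\mathrm{const}+b\cdot x+h_1+h_2$ on $\mathbb B(\rho)$, then 2-step CV-QAOA with $(\gamma_1,\gamma_2)=(\gamma,-\gamma)$ lands within $r$ of $x_*$ with probability $1-O(\delta^2)$. The mixer angles are $d\sigma^2/\delta$ and $\sqrt d\,r\sigma$.*
3. *The function $h_1$ does not depend on $x_*$ or $\Lambda$. Each of its jets depends on at most one value $u(z)$, with $|z|_\infty\le3d/(\delta^2w)$.*
4. *The function $h_2$ vanishes near $x$ unless $T(x)$ is within $2w$ of $\Lambda$. Here $T$ is an affine map that does not depend on $u$, $\Lambda$ or $x_*$.*

*Proof.* We first work at width one, with $\varphi=\varphi_1$.

**The spots.** Put $K_0=\sqrt d/\delta$ and $\ell=w/K_0$. With the cutoff of Appendix B, set
$$\theta_0(x)=\zeta(x)\,u(\lfloor x/\ell\rfloor),\qquad\psi_0=e^{-i\theta_0}\varphi .$$
Let $F$ be the approximating combination of characters, and let $\tilde\varphi$ be the projection of $\varphi$ onto momenta $|\xi|\le K_0$. Then $\|\varphi-\tilde\varphi\|\le\delta$ and $|F|\le1+\delta$, so
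$$\|\psi_0-F(\lfloor x/\ell\rfloor)\,\tilde\varphi\|\le6\delta .$$
Each $e^{2\pi i\lambda\cdot\lfloor x/\ell\rfloor}$ is $e^{2\pi i\lambda\cdot x/\ell}$ times a bounded $\ell\mathbb Z^d$-periodic function. Hence $F(\lfloor x/\ell\rfloor)\tilde\varphi$ has only momenta with $\mathrm{dist}(\ell\xi/2\pi,\Lambda)\le w$.

The mean squared momentum of $\psi_0$ is at most $d/4+\sup|\nabla\theta_0|^2$. By Markov's inequality, there is a polynomial $K_1\ge K_0$ such that the momentum of $\psi_0$ lies in
$$S=\{\xi:\ |\xi|\le K_1,\ \mathrm{dist}(\ell\xi/2\pi,\Lambda)\le w\}$$
with probability $1-O(\delta^2)$.

Let $t_1=d/\delta$. Then $\|(e^{i|x|^2/2t_1}-1)\varphi\|\le\delta$. By the kernel formula in Lemma 2.1, the position of $e^{-it_1B}\psi_0$ lies in $t_1S$ with probability $1-O(\delta^2)$.

Let $e=-b/|b|$, or a fixed unit vector if $b=0$. Put $v=4K_1e$ and $\psi_1=e^{iv\cdot x}\psi_0$. The position of $e^{-it_1B}\psi_1$ then lies in $t_1(S+v)$ with the same probability.

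**The lens.** Define
$$s=-\sigma^2t_1\gamma b,\qquad y_*=\frac{x_*-s}\sigma,\qquad t_2=\frac{t_1r}{\sigma K_0},$$
$$\mathcal L(y)=\Big(\frac1{t_1}+\frac1{t_2}\Big)\frac{|y|^2}2-\frac{y_*\cdot y}{t_2}.$$
For $U=e^{-it_2B}e^{-i\mathcal L}e^{-it_1B}$, the canonical commutation relations give
$$U^\dagger\hat xU=\hat x+(t_1+t_2)\hat p-t_2\nabla\mathcal L(\hat x+t_1\hat p)=y_*-\frac{t_2}{t_1}\hat x .\tag{C.1}$$
Since $|\psi_1|=\varphi$, the position of $U\psi_1$ is within $r/\sigma$ of $y_*$ with probability at least $1-\delta^2$.

**Cutting away the lens.** Let $\chi$ be smooth, equal to one on $S$, and supported where $|\xi|\le2K_1$ and $\mathrm{dist}(\ell\xi/2\pi,\Lambda)\le2w$. To obtain it, mollify the indicator of the $3w/2$-neighborhood of $\Lambda$ with a product kernel of half-width $w/2$, and multiply by a radial cutoff. Its derivatives through order $k$ are polynomially bounded, independently of $\Lambda$.

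Let $\zeta_0$ be a radial cutoff equal to one on $\mathbb B(K_0)$ and supported in $\mathbb B(2K_0)$. Define
$$\theta_1(x)=\theta_0(x)-\zeta_0(x)\,v\cdot x,\qquad\theta_2(y)=\chi(y/t_1-v)\,\mathcal L(y),$$
$$h_1(x)=\gamma^{-1}\theta_1(x/\sigma),\qquad h_2(x)=-\gamma^{-1}\theta_2\big((x-s)/\sigma\big).$$

Take $K\ge12t_1K_1$. Then $|s|\le\rho/2$, and both supports lie in $\mathbb B(\rho)$. The vector $s$ is a nonnegative multiple of $e$, so $h_2$ is supported where $x\cdot e\ge2\sigma t_1K_1>2\sigma K_0$. The two supports are therefore disjoint.

Both $1/t_2$ and $|y_*|/t_2$ are at most $2K_0/(t_1r)$. Thus $\|\theta_1\|_k$ and $\|\theta_2\|_k$ have polynomial bounds that do not depend on $\sigma$. Enlarging $K$ gives property 1. Properties 3 and 4 follow from the definitions.

**Following the circuit.** We ignore global phases and rescale states from width one to width $\sigma$. The mixer angles in the statement are $\sigma^2t_1$ and $\sigma^2t_2$.

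On $\mathbb B(\sigma K_0)$, the first cost layer produces exactly $e^{-i\gamma b\cdot x}$ times the rescaled $\psi_1$. The error from outside this ball is at most $2\delta$. During the first mixer, the factor $e^{-i\gamma b\cdot x}$ is preserved and translates the state by $s$. Up to norm $O(\delta)$, the state is now supported on $s+\sigma t_1(S+v)$.

On this set, the second cost layer multiplies by $e^{i\gamma b\cdot x}e^{-i\mathcal L((x-s)/\sigma)}$. It removes the linear phase and applies the complete lens. The final state is therefore within $O(\delta)$ of $U\psi_1$, rescaled and translated by $s$. Since $s+\sigma y_*=x_*$, property 2 follows from (C.1). ∎

### C.2 A grating that hides the spots

Let $P_0=\lceil A\,2^dq/\delta\rceil^4$ for a large constant $A$, and put $w=P_0^{-2/d}/20$. Then $1/w=\mathrm{poly}(q^{1/d},1/\delta)$.

Draw a uniform prime $P\in[P_0,2P_0]$ and a uniform $\omega\in\mathbb Z_P^d$. Draw a uniform function $G:\mathbb Z_P\to\{\pm1\}$, conditioned on its mean having modulus at most $\delta$. Define
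$$e^{-iu(z)}=G(\omega\cdot z),\qquad\Lambda=\{j\omega/P:\ 1\le j<P\}.$$
Fourier expansion of $G$ shows that this is always a $\delta$-grating.

**The perturbation.** Put $b=\nabla C_0(0)$ and $\rho'=\rho/12$. Let $h_0$ be $C_0(0)+b\cdot x-C_0(x)$ times a radial cutoff. We take the cutoff to equal one on $\mathbb B(\rho')$, to vanish outside $\mathbb B(2\rho')$, and to have gradient at most $2/\rho'$. Taylor's theorem gives $\|h_0\|_1\le\rho/2$, and $C_0+h_0$ is affine on $\mathbb B(\rho')$.

Apply Lemma C.1 with radius $\rho'$ and
$$\sigma=\frac{\rho\rho'}{2K^2},\qquad\gamma=\frac{2K}{\sigma\rho}.$$
Then $h=h_0+h_1+h_2$ has $\|h\|_1\le\rho$. If $C_0$ is constant on $\mathbb B(\rho)$, then $h_0=0$ and $b=0$. In that case we may take $\gamma=K/(\sigma^k\rho)$, which gives $\|h\|_k\le\rho$. Decreasing $\delta$ by a constant factor proves the first assertion of the theorem.

**The simulator.** The simulator queries $C_0$ at the origin. For each subsequent query it obtains the jet of $C_0$, computes the jet of $h_0$, and omits $h_2$. It computes the jet of $h_1$ using an independent uniform sign for each new cell. Its queries are independent of $(P,\omega)$.

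Removing the conditioning on $G$ changes the real experiment by at most $1/(\delta^2P_0)$ in total variation. The two experiments can then be coupled until one of the following events occurs:

- Two distinct queried cells have $\omega\cdot z=\omega\cdot z'$ modulo $P$.
- A query has $T(x)$ within $2w$ of $\Lambda$.

We bound these events in the simulated experiment. Let $\Pi=\Omega(P_0/\log P_0)$ be the number of primes in $[P_0,2P_0]$.

A nonzero coordinate of $z-z'$ has modulus at most $6d/(\delta^2w)\le P_0^3$, so at most three of these primes divide it. A given pair therefore collides with probability at most $3/\Pi+1/P_0$.

For $d\ge2$, each $j\omega$ is uniform. A fixed point is within $2w$ of $\Lambda$ with probability at most
$$2P_0(4w+1/P_0)^d\le2^{d+1}/P_0 .$$
For $d=1$, nonintegral fractions with distinct prime denominators in our range are at least $1/(4P_0^2)>4w$ apart. At most one prime is therefore possible unless $\omega=0$, and the probability is at most $1/\Pi+1/P_0$.

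The total variation distance is
$$O\Big(\frac{q^2(2^d+\log P_0)+\delta^{-2}}{P_0}\Big),$$
which is at most $\delta$ for large $A$. ∎

## Appendix D. Proof of Theorem 4.1

Write $N=p_1p_2$ with $p_1<p_2$ and $p_i=2P_i+1$, and put $P=P_1P_2$.

**The well.** We use a family of binary codes of constant rate, with polynomial-time encoding and polynomial-time correction of a constant fraction $c_0$ of errors [21]. Pad $p_1$ to $2\lceil\log_2N\rceil+4$ bits and encode it. Let $d$ be the code length. Let $x_*$ have coordinates $\pm1/(2\sqrt d)$, with signs given by the codeword.

Take the well $V_{x_*}$ with $R=\min\{\sqrt{c_0}/2,\,1/200\}$, and put $\varepsilon=a_kR^k/4$. A point of $\mathbb B(x_*,R)$ has at most $4R^2d\le c_0d$ incorrect signs, so decoding its signs gives $p_1$.

**The grating.** Let $\omega=(1,2,\dots,2^{d-1})$, and define
$$e^{-iu(z)}=\exp\Big(2\pi i\,\frac{4^{\omega\cdot z}\bmod N}N\Big),\qquad\Lambda=\{j\omega/P:\ \gcd(j,P)=1\}.$$
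By the Chinese remainder theorem, this phase is $G_1(\omega\cdot z)\,G_2(\omega\cdot z)$, where $G_i(n)=\exp(2\pi i\,c_i4^n/p_i)$ and $c_i$ is a unit modulo $p_i$.

Since $P_i$ is prime, $4$ generates the quadratic residues modulo $p_i$. Thus $G_i$ has period $P_i$. The quadratic Gauss sum has modulus $\sqrt{p_i}$, so the mean $m_i$ of $G_i$ satisfies $|m_i|\le1/(\sqrt{p_i}-1)$.

The product $(G_1-m_1)(G_2-m_2)$ contains only frequencies $j/P$ with $\gcd(j,P)=1$. Hence $(u,\Lambda)$ is a $\delta$-grating for any fixed $\delta$, once both primes are large enough.

**Decoding a spot.** Suppose $t$ is within $1/10$ of $j\omega/P\in\Lambda$. Start with its last coordinate. An estimate of $2^ij/P$ modulo one has two possible halves, at distance $1/2$ from each other. The preceding coordinate of $t$ selects the correct half, and the error is halved.

This determines $j/P$ within $2^{1-d}/10<1/(2N^2)$. Continued fractions recover $j/P$, and $p_1+p_2=N+1-4P$ gives the factors. In particular, the cubes of radius $1/10$ around the points of $\Lambda$ are disjoint.

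**The cost.** Apply Lemma C.1 with a small constant $\delta$ and
$$b=0,\qquad w=1/40,\qquad r=\rho=\varepsilon,\qquad\sigma=\varepsilon/K,\qquad\gamma=K/(\sigma^k\varepsilon).$$
Because the cubes are disjoint, the periodic factor of $\chi$ can be taken to be a sum of product bumps, one around each point of $\Lambda$. We build every cutoff from the function $e^{-1/t}$. Set
$$C_N=V_{x_*}+h_1+h_2 .$$
As in Corollary 3.2, $C_N\in\mathcal S_k$ has the unique global minimizer $x_*$, and all its $\varepsilon$-optimal points lie in $\mathbb B(x_*,R)$. This proves assertion 3, and Lemma C.1 proves assertion 2.

It remains to evaluate $C_N(x)$ from $N$ and $x$ alone. The term $h_1(x)$ needs one modular exponentiation. For $V_{x_*}(x)$, decode the signs of $x$. For $h_2(x)$, run the spot decoder on an approximation of $T(x)$ within $1/20$.

In each of the last two cases, test whether the result factors $N$. If it does not, the corresponding term is zero. If it does, we know $x_*$, $P$ and the only bump that can contain the point, so we evaluate the term from its formula. This proves assertion 1. ∎
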